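# A SHORT PROOF OF MONOTONIC CONVERGENCE FOR SYMMETRIC FIXED POINT ICA WITH CONVEX CONTRASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Erdogan's monotonic convergence theorem for fixed point Independent Component Analysis (ICA) with symmetric orthogonalization. The contrast is assumed convex and differentiable, with nonsingular gradient on the orthogonal matrices. Its values then increase to the value at a stationary point, every limit point of the iterates is stationary, and the steps tend to zero. All three conclusions come from one inequality, which says that the contrast cannot fall below its current value along certain rays. The proof needs no Lagrange multipliers, no quadratic growth estimate, and no continuity of the gradient or of the orthogonalization map. The iterates converge to a single matrix when the stationary points are isolated. A smooth $4\times4$ example shows that, without some extra assumption, they need not.

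***Index Terms*—** Independent Component Analysis, Symmetric Orthogonalization, Fixed Point Algorithms, Convex Contrasts, Convergence

## 1. INTRODUCTION

Fixed point iterations such as FastICA [1] are standard tools in ICA and Blind Source Separation (BSS). For the extraction of one source, Regalia and Kofidis [2] derived monotonic convergence from convexity of the contrast. Erdogan [3, Theorem 4] extended this to simultaneous extraction with symmetric orthogonalization. His proof classifies the critical points of a linearized problem and ends with the convergence of the contrast values. It does not examine the limit points of the iterates.

The same iteration appears in factor rotation [4], as the generalized power method [5], and in later work on polar decomposition algorithms [7, 8, 9]. The shortest complete argument that we know combines Journée et al. [5, Theorem 1 and Proposition 7] with Luss and Teboulle [6, Theorem 6]. It introduces an optimality gap, shows that the gaps along the iterates are summable, and passes to a limit point by continuity of the gradient. Under the hypotheses of [3], that continuity is itself a theorem of convex analysis [10, Corollary 25.5.1]. Vanishing of the steps is obtained separately, from strong convexity in [5, Theorem 4] or from a quadratic growth bound in [9]. The latter work also uses continuity of the polar factor to identify the limit points.

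In this article, these ingredients are replaced by one observation. Let the contrast $\mathcal J$ be convex and differentiable, and let the algorithm map $\mathbf\Theta$ to $\mathbf\Theta^+$. Then

$$\mathcal J\big(\mathbf\Theta+t(\mathbf\Theta^+-\mathbf Q)\big)\ \ge\ \mathcal J(\mathbf\Theta)\qquad\text{for all orthogonal }\mathbf Q\text{ and all }t>0 .$$

One choice of $\mathbf Q$ gives monotonicity. Since only values of $\mathcal J$ are compared, the inequality passes directly to limits, where a second choice of $\mathbf Q$ gives stationarity. The entire proof is in Section 3.3.

The trace inequality and the monotonicity step are classical, and we use them as in [5]. The simplification lies in the passage to the limit. There we borrow two general devices: following pairs of consecutive iterates, as in Zangwill's convergence theorem [11], and taking a limit at fixed $t$ before differentiating, as in the semicontinuity theorem for directional derivatives [10, Theorem 24.5].

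The wording of [3, Theorem 4] could also be read as asserting that the matrix sequence always has a limit. Section 3.2, which the main proof does not use, shows that this reading is false. We prove it under an isolation assumption in Corollary 1.

## 2. ICA (BSS) SETUP

After prewhitening, a mixture of $p$ independent unit variance sources has the form $\mathbf x=\mathbf C\mathbf s$ with $\mathbf C$ orthogonal. The separator is therefore sought in the compact set $\mathcal O$ of real orthogonal $p\times p$ matrices:

$$\text{maximize }\ \mathcal J(\mathbf\Theta)\qquad\text{subject to }\ \mathbf\Theta\in\mathcal O. \tag{1}$$

We write $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}(\mathbf X^T\mathbf Y)$, and $\|\cdot\|$ for the associated norm. Our assumptions are those of [3]:

- $\mathcal J:\Re^{p\times p}\to\Re$ is convex and differentiable;
- its gradient $\mathbf\Delta_{\mathbf\Theta}$ is nonsingular at every $\mathbf\Theta\in\mathcal O$.

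Boundedness of $\mathcal J$ on $\mathcal O$ follows automatically.

One step of the algorithm takes a singular value decomposition (SVD) of the gradient,

$$\mathbf\Delta_{\mathbf\Theta}=\mathbf U\mathbf\Sigma\mathbf V^T=\sum_{i=1}^p\sigma_i\mathbf u_i\mathbf v_i^T,\qquad\sigma_i>0, \tag{2}$$

and returns its symmetric orthogonalization

$$\mathbf\Theta^+=\mathbf U\mathbf V^T=(\mathbf\Delta_{\mathbf\Theta}\mathbf\Delta_{\mathbf\Theta}^T)^{-1/2}\mathbf\Delta_{\mathbf\Theta}. \tag{3}$$

Thus $\mathbf\Theta^+$ is the matrix that sends each $\mathbf v_i$ to $\mathbf u_i$, and it does not depend on the choice of SVD. The iterates are

$$\mathbf\Theta^{(k+1)}=(\mathbf\Theta^{(k)})^+,\qquad\mathbf\Theta^{(0)}\in\mathcal O. \tag{4}$$

A matrix $\mathbf\Theta\in\mathcal O$ is called *stationary* if $\mathbf\Theta^+=\mathbf\Theta$.

## 3. CONVERGENCE PROPERTIES OF THE SYMMETRIC FIXED POINT ALGORITHM

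We begin by recalling the form of the stationary points. An example then shows what kind of convergence can be expected, and the last subsection proves it.

### 3.1. Stationary Points

The following is [3, Theorem 3]. Its only role here is to identify our stationary points with the ones named in Erdogan's convergence theorem.

**Theorem 1.** *Let $\mathbf\Theta\in\mathcal O$, with $\mathbf\Delta_{\mathbf\Theta}$ nonsingular. Then $\mathbf\Theta$ is stationary exactly when $\mathbf\Delta_{\mathbf\Theta}=\mathbf\Theta\mathbf S$ for a symmetric positive definite $\mathbf S$.*

*Proof:* By (2) and (3), $\mathbf\Delta_{\mathbf\Theta}=\mathbf\Theta^+\mathbf V\mathbf\Sigma\mathbf V^T$, which gives one direction. Conversely, an orthogonal diagonalization $\mathbf S=\mathbf V\mathbf\Sigma\mathbf V^T$ gives the SVD $\mathbf\Delta_{\mathbf\Theta}=(\mathbf\Theta\mathbf V)\mathbf\Sigma\mathbf V^T$, so $\mathbf\Theta^+=\mathbf\Theta$. □

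### 3.2. Special Case of a Spiralling Trajectory

The next example adapts the "Mexican hat" idea for gradient flows [12]. Spirals for other discrete algorithms appear in [13, 14]. As in [14], we choose the trajectory first and fit the function to it.

**Example 1.** *For $p=4$ there is a $C^\infty$ strongly convex $\mathcal J$, with nonsingular gradient on $\mathcal O$, and a sequence (4) whose limit points fill a circle.*

*The trajectory.* Let

$$\mathbf R(x)=\begin{bmatrix}\cos x&-\sin x\\ \sin x&\cos x\end{bmatrix},\qquad\mathbf T(x,y)=\mathrm{diag}\big(\mathbf R(x),\mathbf R(y)\big).$$

For $x_0>1$, put $x_{k+1}=x_k+e^{-x_k}$ and $y_k=1/x_k$. The increasing sequence $x_k$ cannot have a finite limit, so $x_k\to\infty$ while its increments tend to zero. Hence the limit points of $\mathbf T(x_k,y_k)$ form the circle $\Gamma=\{\mathbf T(x,0):x\in\Re\}$. The increments are $x_{k+1}-x_k=\beta(y_k)$ and $y_{k+1}-y_k=\gamma(y_k)$, where

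$$\beta(y)=e^{-1/y},\qquad\gamma(y)=-\frac{y^2\beta(y)}{1+y\beta(y)}.$$

Both functions have magnitude below $1$ for $0<y<1$.

*The contrast.* Set $h(x,y)=0$ for $y\le0$. For $0<y<1$, set

$$h(x,y)=\tan\beta(y)\,\sin\!\Big(x-\frac1y\Big)+\int_0^y\Big(\tan\gamma(s)-\frac{\tan\beta(s)}{s^2}\Big)\,ds. \tag{5}$$

As $y\downarrow0$, the factor $e^{-1/y}$ makes $h$ and each of its partial derivatives $O(y^n)$ for every $n$, uniformly in $x$. So $h$ is smooth, and it is $2\pi$-periodic in $x$. Differentiating (5) gives

$$h_x=\tan\beta(y),\qquad h_y=\tan\gamma(y)\qquad\text{on the curve }x=1/y. \tag{6}$$

For $\mathbf X\in\Re^{4\times4}$, define

$$z=X_{11}+X_{22}+\mathrm i(X_{21}-X_{12}),\qquad w=X_{33}+X_{44}+\mathrm i(X_{43}-X_{34}).$$

At $\mathbf T(x,y)$ these equal $2e^{\mathrm ix}$ and $2e^{\mathrm iy}$. Take two smooth cutoffs:

- $\psi(\mathbf X)$ equals $1$ near $\Gamma$ and has compact support in $\{zw\ne0,\ |\arg w|<1\}$;
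- $\chi(s)$ equals $1$ near $0$ and vanishes for $|s|\ge1$.

Define

$$F(\mathbf X)=\psi(\mathbf X)\,\chi\!\Big(\frac{\arg w}{\varepsilon}\Big)\,h(\arg z,\arg w),\qquad\mathcal J(\mathbf X)=\tfrac14\|\mathbf X\|^2+F(\mathbf X), \tag{7}$$

with $F=0$ off the support of $\psi$.

On the support of $F$, the last factor and its first two derivatives are $O(\varepsilon^3)$. The product of the cutoffs and its first two derivatives are $O(\varepsilon^{-2})$. We can therefore fix $\varepsilon>0$ so that the gradient and Hessian of $F$ have norm below $1/4$ everywhere. Then $\mathcal J$ is strongly convex, and $\mathbf\Delta_{\mathbf\Theta}=\frac12\mathbf\Theta+\nabla F(\mathbf\Theta)$ is nonsingular on $\mathcal O$.

*The iteration.* Choose $x_0$ so large that both cutoffs equal $1$ near every $\mathbf T(x_k,y_k)$. At $\mathbf T(x,y)$, the gradients of $\arg z$ and $\arg w$ are $\frac12\mathrm{diag}(\mathbf R'(x),\mathbf 0)$ and $\frac12\mathrm{diag}(\mathbf 0,\mathbf R'(y))$. Using (6) and the identity $\mathbf R(x)+\tan a\,\mathbf R'(x)=\mathbf R(x+a)/\cos a$, we find

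$$\mathbf\Delta_{\mathbf T(x_k,y_k)}=\frac12\,\mathrm{diag}\Big(\frac{\mathbf R(x_{k+1})}{\cos\beta(y_k)},\ \frac{\mathbf R(y_{k+1})}{\cos\gamma(y_k)}\Big). \tag{8}$$

Symmetric orthogonalization removes the positive scalar factors. Hence $\mathbf T(x_k,y_k)^+=\mathbf T(x_{k+1},y_{k+1})$ for every $k$. □

### 3.3. Monotonic Convergence for Convex Contrasts

We now prove the main result, directly from the definitions (2)–(4).

**Theorem 2.** *Let $\mathcal J$ be convex and differentiable, with nonsingular gradient on $\mathcal O$. For every $\mathbf\Theta^{(0)}\in\mathcal O$, the iterates (4) have the following properties.*

*(a) $\mathcal J(\mathbf\Theta^{(k+1)})>\mathcal J(\mathbf\Theta^{(k)})$ unless $\mathbf\Theta^{(k)}$ is stationary, in which case the sequence stays there.*

*(b) Limit points exist. Every limit point $\mathbf A$ is stationary, and $\mathcal J(\mathbf\Theta^{(k)})\to\mathcal J(\mathbf A)$.*

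*(c) Both $\|\mathbf\Theta^{(k+1)}-\mathbf\Theta^{(k)}\|$ and the distance from $\mathbf\Theta^{(k)}$ to the set of stationary points tend to zero.*

*Proof:* For $\mathbf\Theta,\mathbf Q\in\mathcal O$, equations (2) and (3) give

$$\langle\mathbf\Delta_{\mathbf\Theta},\mathbf\Theta^+-\mathbf Q\rangle=\sum_{i}\sigma_i\,(1-\mathbf u_i^T\mathbf Q\mathbf v_i)\ \ge\ 0, \tag{9}$$

because $\mathbf u_i$ and $\mathbf Q\mathbf v_i$ are unit vectors. Equality forces $\mathbf Q\mathbf v_i=\mathbf u_i$ for all $i$, that is, $\mathbf Q=\mathbf\Theta^+$. A convex function lies above its tangent planes, so

$$\mathcal J\big(\mathbf\Theta+t(\mathbf\Theta^+-\mathbf Q)\big)\ \ge\ \mathcal J(\mathbf\Theta)\qquad\text{for all }t>0, \tag{10}$$

strictly unless $\mathbf Q=\mathbf\Theta^+$. Taking $\mathbf Q=\mathbf\Theta$ and $t=1$ proves (a).

By compactness, limit points exist. Given one, $\mathbf A$, choose a subsequence along which $(\mathbf\Theta^{(k)},\mathbf\Theta^{(k+1)})\to(\mathbf A,\mathbf B)$ for some $\mathbf B\in\mathcal O$. The monotone sequence $\mathcal J(\mathbf\Theta^{(k)})$ then converges to $\mathcal J(\mathbf A)=\mathcal J(\mathbf B)$. In (10), put $\mathbf\Theta=\mathbf\Theta^{(k)}$ and $\mathbf Q=\mathbf A^+$, and pass to the limit along the subsequence:

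$$\mathcal J\big(\mathbf A+t(\mathbf B-\mathbf A^+)\big)\ \ge\ \mathcal J(\mathbf A)\qquad\text{for all }t>0. \tag{11}$$

The derivative at $t=0$ gives $\langle\mathbf\Delta_{\mathbf A},\mathbf A^+-\mathbf B\rangle\le0$, so $\mathbf B=\mathbf A^+$ by (9). Thus $\mathcal J(\mathbf A^+)=\mathcal J(\mathbf A)$, and (a), applied at $\mathbf A$, yields $\mathbf A=\mathbf A^+=\mathbf B$. This proves (b). It also proves (c), by compactness, since every limit point of the pairs has the form $(\mathbf A,\mathbf A)$ with $\mathbf A$ stationary. □

By Example 1, convergence to a single matrix needs a further hypothesis. Analytic contrasts are treated in [7, Theorem 4.5]. For isolated stationary points, a standard argument (see [15]) applies.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that some limit point $\mathbf A$ is isolated among the stationary points. Then $\mathbf\Theta^{(k)}\to\mathbf A$. In particular, the iterates converge whenever there are finitely many stationary points.*

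*Proof:* Take any $r>0$ so small that $\mathbf A$ is the only stationary point in the closed ball of radius $2r$ about it. By (b), the compact shell $r\le\|\mathbf\Theta-\mathbf A\|\le2r$ contains $\mathbf\Theta^{(k)}$ for only finitely many $k$. By (c), the steps are eventually shorter than $r$ and cannot jump across it. The sequence visits the ball $\|\mathbf\Theta-\mathbf A\|<r$ infinitely often, so it eventually stays there. □

## 4. REFERENCES

Theorem numbers refer to the conference version of [3], and to the arXiv versions where these are listed.

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, no. 7, pp. 1483–1492, 1997.

[2] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Transactions on Neural Networks*, vol. 14, no. 4, pp. 943–949, 2003.

[3] A. T. Erdogan, "On the convergence of ICA algorithms with symmetric orthogonalization," *Proc. IEEE ICASSP*, 2008. Extended version in *IEEE Transactions on Signal Processing*, vol. 57, 2009.

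[4] R. I. Jennrich, "A simple general procedure for orthogonal rotation," *Psychometrika*, vol. 66, pp. 289–306, 2001.

[5] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *Journal of Machine Learning Research*, vol. 11, pp. 517–553, 2010. arXiv:0811.4724.

[6] R. Luss and M. Teboulle, "Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint," *SIAM Review*, vol. 55, no. 1, pp. 65–98, 2013. arXiv:1107.1163.

[7] J. Li and S. Zhang, "Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation," arXiv:1912.10390, 2019.

[8] R.-C. Li, "A theory of the NEPv approach for optimization on the Stiefel manifold," arXiv:2305.00091, 2023.

[9] O. S. Solari, "Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates," arXiv:2610.25721, 2026.

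[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.

[13] M. Besançon and T. Q. Le, "On the iterate convergence of AdaGrad for generalized smooth convex optimization," arXiv:2608.00482, 2026.

[14] M. Tao, "Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods," arXiv:2608.20859, 2026.

[15] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM Journal on Scientific and Statistical Computing*, vol. 4, no. 3, pp. 553–572, 1983.
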